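# Fair Influence Maximization Below the Sampling Barrier: Simulating $N$ Reverse Reachable Sets with Polylogarithmic Overhead

Claude

*Autonomous unpublished manuscript*

## Abstract

Under welfare fairness, one chooses $k$ seeds in a network with $n$ nodes, $m$ edges and $C$ communities so as to maximize $\sum_c n_c u_c(S)^\alpha$. Here $n_c$ is the size of community $c$ and $u_c(S)$ is its expected influenced fraction. The known scalable method estimates the Taylor series of $u^\alpha$ from reverse reachable (RR) sets. The $N$-th term of this series concerns the union of $N$ RR sets, and we ask whether that union can be simulated without generating its members. We show that it can in every independent cascade network. Our sampler matches the probability that the union meets each seed set, up to a small error, and its time is the volume of its output times a polylogarithm of $nN$. This gives a $(1-1/e-\varepsilon)$-approximation in expected time $O((m+n)\alpha^{-5}\varepsilon^{-4}\log^6(n/\varepsilon))$ for every budget and every community structure. In contrast, we prove that algorithms which see the network only through ordinary RR sets need $\tilde\Theta(n(C/k)^{1/\alpha-1})$ of them when $k\le C$. This can be as large as $n^{1/\alpha}$.

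## 1 Introduction

Influence maximization asks for $k$ seeds from which a cascade reaches as many nodes as possible in expectation [1]. When the cascade carries something like health information, a large total can hide communities that receive almost nothing. Rahmattalabi *et al.* [2] therefore maximize the *fair influence* $F_\alpha(S)=\sum_c n_cu_c(S)^\alpha$, where a smaller $\alpha\in(0,1)$ expresses a stronger aversion to inequality.

Rui *et al.* [3, 4] brought this objective into the reverse influence sampling (RIS) framework. Their algorithm FIMM expands $u^\alpha$ in a Taylor series and estimates the terms from RR sets. They note that it is efficient only when there are few communities.

Their series has a simple reading. Its $N$-th term corresponds to the probability that $S$ meets the union of $N$ independent RR sets. The coefficients decay slowly, and with many communities the terms up to $N\approx n^{1/\alpha}$ all matter. For $\alpha=0.1$, one of the values tested in [3], this is $n^{10}$. Yet the union never has more than $n$ nodes. We therefore ask: *can one obtain the union of $N$ RR sets without paying for $N$ RR sets?*

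There are two difficulties. (a) Some nodes of the union are found only by very unlikely searches. To find them we must reuse partial searches, which creates correlations. (b) Seed selection needs a coverage instance that is faithful for all seed sets at once. Since there may be $n$ communities, a sample must also be produced without reading the whole graph.

Our contributions are the following.

- We construct a random set whose hitting probabilities approximate those of the union of $N$ RR sets. It is listed node by node, with overhead polylogarithmic in $nN$ (Theorem 1).
- We use it to approximate the maximum fair influence within $1-1/e-\varepsilon$ in nearly linear time. The bound does not depend on $C$, $k$ or the edge probabilities, and it is polynomial in $1/\alpha$ (Theorem 2).
- We determine, up to a factor $O(\log n)$, how many ordinary RR sets the problem requires (Theorem 3). The exponent grows like $1/\alpha$, so no estimator based only on ordinary RR sets can achieve Theorem 2.

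**Related Work.** RIS is due to Borgs *et al.* [5] and was refined in IMM [6]. For the ordinary influence spread, Seddighin [7] and Zhang [8] recently removed the factor $k$ from the running time. Our seed selection uses Zhang's device of reserving a few random seeds and stopping each search when it meets one of them. The distribution formed by the Taylor coefficients is Sibuya's [9]. Using it to turn a coin of bias $u$ into one of bias $u^\alpha$ is a known Bernoulli factory [10].

Estimating one small activation probability to relative error is the two-terminal reliability problem. Feng, Fu and Guo [11] solve it in time $\tilde O(nm\varepsilon^{-2})$, using pilot runs and searches restarted from saved states. This is the work closest to ours in technique. Inside the greedy algorithm, it would give a polynomial running time whose exponent does not depend on $\alpha$, but its bound for a single evaluation is already $\tilde O(nm)$.

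Our splitting rule is the RESTART scheme of rare-event simulation [12, 13]. We analyze it through an inequality of the kind conjectured by Kozma and Nitzan [14] for undirected percolation, and since proved in that setting (see [15]). We need it for directed graphs and can afford a logarithmic loss, so we include a short proof of that version.

## 2 Model and Problem Definition

**Information Diffusion Model.** We use the independent cascade model on a directed graph $G=(V,E,p)$ with $n\ge2$ nodes and $m\le n^2$ edges of positive probability. In the *live-edge graph*, each edge $e$ is present independently with probability $p(e)$. We write $S\to H$ if a live path, possibly of length zero, leads from a node of $S$ to a node of $H$. The seed set $S$ activates the nodes $v$ with $S\to v$. We put $d(v)=1+\mathrm{indeg}(v)$, so that $\sum_v d(v)=m+n$. The *volume* of a node set is the sum of $d$ over it.

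**RR Sets.** The RR set with root $r$ consists of the nodes $v$ with $v\to r$ in a fresh live-edge graph. The nodes are partitioned into communities $V_1,\dots,V_C$ of sizes $n_c$. An RR set *of community $c$* has its root uniform in $V_c$. It meets $S$ with probability $u_c(S)$, the expected fraction of $V_c$ that $S$ activates. The union of $N$ such sets therefore meets $S$ with probability $g_N(u_c(S))$, where
$$g_N(u)=1-(1-u)^N .$$

**Approximation Solution.** For a nonnegative monotone submodular function, $t$ greedy steps from any initial set reach at least $1-e^{-t/k}$ times the best value of a set of size $k$ [16]. On an explicit coverage instance, all the steps together take linear time (see [8, Lemma 3.5]). Arithmetic operations, integer parts and uniform random draws have unit cost.

**Definition 1** ([2, 3]). Given $G$, the communities, a budget $1\le k\le n$ and $\alpha\in(0,1)$, *fair influence maximization* asks for a set $S$ with $|S|\le k$ that maximizes $F_\alpha(S)=\sum_cn_cu_c(S)^\alpha$. We denote the optimum by $OPT$.

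Since $u^\alpha\ge u$, we always have $F_\alpha(S)\ge|S|$. With singleton communities and $p\equiv1$, the fair influence equals the ordinary spread. Hence no constant ratio above $1-1/e$ is possible in polynomial time unless P = NP [1, 17].

We use two standard facts.

**Fact 1** (Harris's inequality [18]). If $\mathcal A$ and $\mathcal B$ are increasing events of independent edges, then $\Pr[\mathcal A\cap\mathcal B]\ge\Pr[\mathcal A]\Pr[\mathcal B]$.

**Fact 2** (Chernoff bound). Let $X$ be a sum of independent indicators with $\mathbb EX\le\nu$, and let $0<\gamma\le1$. Each of the events $X\ge\mathbb EX+\gamma\nu$ and $X\le\mathbb EX-\gamma\nu$ has probability at most $e^{-\gamma^2\nu/3}$.

## 3 Method

We first write the fair influence as the hitting probability of a single random set. We then simulate that set quickly and use it to select seeds. Finally, we compare with what ordinary RR sets can achieve. Table 1 collects the parameters.

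**Table 1: Parameters of the sampler.**

| Symbol | Explanation |
|---|---|
| $\gamma\in(0,1/10]$ | accuracy |
| $Q\ge2$ | largest number of RR sets in a union |
| $\lambda=\log_2(nQ/\gamma)$ | scale of all logarithmic factors |
| $J=\lceil\log_2Q\rceil$ | largest depth of splitting |
| $n'=n+m(J+2)$ | bound on the number of nodes after subdivision |
| $K=2(2+\ln n')$, $D=8KJ$ | correlation bounds |
| $T=\lceil600D\ln(3nn'(J+1)/\gamma)\rceil$ | number of runs in a pilot phase |
| $M_0=\lceil T/\gamma\rceil$ | least number of runs in the main phase |
| $B_0=2(JT+2M_0)$ | limit on the visits to one node |

### 3.1 Fair Influence as a Hitting Probability

Consider independent trials in which trial $i$ succeeds with probability $\alpha/i$. Let $N_\alpha$ be the index of the first success. The next lemma restates the expansion in [3, Lemma 1] and bounds the effect of truncating it.

**Lemma 1.** For $u\in[0,1]$ we have $u^\alpha=\mathbb E\,g_{N_\alpha}(u)$. Moreover, $\Pr[N_\alpha>Q]\le Q^{-\alpha}$ and
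$$u^\alpha-Q^{-\alpha}\le\mathbb E\,g_{\min(N_\alpha,Q)}(u)\le u^\alpha .$$

*Proof.* We have $\Pr[N_\alpha>Q]=\prod_{i\le Q}(1-\alpha/i)\le Q^{-\alpha}$ and $\Pr[N_\alpha=i]=(-1)^{i-1}\binom\alpha i$. The binomial series gives $\mathbb E(1-u)^{N_\alpha}=1-u^\alpha$. The last claim follows because $g_N(u)\in[0,1]$ is nondecreasing in $N$. ∎

We can draw $\min(N_\alpha,Q)$ in expected time $O(1/\alpha)$. View trial $i$ as requiring heads from two coins, of biases $1/i$ and $\alpha$. If the first coin shows heads at index $i$, it next does so at index $\lfloor i/\xi\rfloor+1$, with $\xi$ uniform in $(0,1)$. So we jump along these indices from $i=1$ and stop at each with probability $\alpha$.

### 3.2 Reverse Search with Splitting

Fix a community $c$ and a uniform root $r\in V_c$. Write $u(S)=\Pr[S\to r]$ and $u(v)=u(\{v\})$. Our analysis rests on the following lemma. It says that a set with little influence on $c$ rarely activates any node with much influence on $c$, even if there are many such nodes.

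**Lemma 2.** In every independent cascade graph, for all node sets $S$ and $H\ne\varnothing$,
$$\Pr[S\to H]\cdot\min_{w\in H}u(w)\le2(2+\ln|H|)\,u(S).$$

**Subdivision.** Replace each edge $(y,x)$ of probability $p$ by a path with $a=\min(\lfloor\log_2(1/p)\rfloor,J+2)$ new inner nodes. The first edge of the path has probability $2^ap$, and the other $a$ edges have probability $1/2$. The new nodes belong to no community. The resulting graph $G'$ has at most $n'$ nodes, and $u(S)$ is unchanged for $S\subseteq V$.

If an edge of $G'$ has probability below $1/2$, then its head $x$ has $u(x)\le2^{-J-2}$. By Fact 1, every edge $(y,x)$ of $G'$ therefore satisfies
$$u(x)>2^{-J-2}\ \Longrightarrow\ u(y)\ge u(x)/2. \tag{1}$$

**Labels.** A *labeling of height $j\le J$* gives each node $v$ of $G'$ a label $h(v)\in\{0,\dots,j\}$. It is *valid* if
$$2^{h(v)}u(v)\le1\ \text{ for all }v,\qquad 2^{h(v)}u(v)\ge1/4\ \text{ whenever }h(v)<j .$$
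Thus a large label marks a node that rarely appears in an RR set.

**Plain search.** A *state* consists of a set of *discovered* nodes and a subset of *pending* nodes. In the *start state* both are empty. There are two kinds of *step*, and each uses fresh randomness.

- From the start state, draw a uniform root in $V_c$. It becomes discovered and pending.
- From any other state, *expand* a pending node of largest label, breaking ties by last in, first out. The node stops being pending and its in-edges are tested. Every undiscovered tail of a live in-edge becomes discovered and pending.

The *level* of the start state is $\min(j,\lfloor\log_2n_c\rfloor)$. The level of any other state is the largest pending label, or $-1$ if nothing is pending. The level of a step is that of the state in which it is taken. The *plain search* takes steps until the level is $-1$. From the start state it produces an RR set of community $c$ in $G'$.

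Algorithm 1 performs the plain search, but simulates each excursion to higher levels twice. A *run* is a call of Split(0) from the start state.

```
Algorithm 1: Split(i)
1  while the level of the current state is at least i:
2      if the level equals i:
3          take one step
4      else:
5          save the state; Split(i+1); restore the state    // trial call
6          Split(i+1)                                       // kept call
```

An *$S$-hit* is a step that expands a node of $S$ from a state in which no node of $S$ has yet been expanded. Let $Z_S$ be the number of $S$-hits in a run, including those later undone. In particular, $Z_{\{v\}}$ is the number of expansions of $v$.

**Lemma 3.**

(a) For any labeling of height $j$, a run discovers a node of $S$ with probability at most $2^ju(S)$.

(b) Suppose that the labeling is valid and that all nodes of $S$ have the same label $b$. Put $\mu=2^bu(S)$. Then
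$$\mathbb EZ_S=\mu,\qquad \Pr[Z_S\ge1]\ge\frac{\mu}{1+D\mu},\qquad \mathbb E\binom{Z_S}{t}\le\mu(D\mu)^{t-1}\quad(t\ge2).$$

The proofs of Lemmas 2 and 3 are in the Appendix. Under a valid labeling of height $j$, a run expands each node at most once in expectation. Nevertheless, it meets every sufficiently rare set almost as often as $2^j$ independent RR sets would.

### 3.3 Fair RR Sets

Algorithm 2 learns the labels one height at a time and then performs about $N/2^{j^*}$ runs at the final height $j^*$. Its output $U$ consists of *all* nodes of $V$ that it ever discovers, including those found in pilot phases and in undone steps. This lets us charge all work to the output.

```
Algorithm 2: Union(c, N), for 1 ≤ N ≤ Q
1  start with the labeling of height 0
2  if N ≤ M0: perform N runs and stop
3  let j* be the largest integer with M := floor((N-1)/2^j*) ≥ M0
4  for j = 0, ..., j*-1:                                    // pilot phases
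5      perform T runs
6      raise the height to j+1, and give label j+1 to every node of
           label j that was expanded fewer than 3T/8 times in these runs
7  perform M runs                                           // main phase

Output rule:  list each node of V when it is first discovered.
Halting rule: stop if some node would be expanded more than B0 times,
              or drawn as a root more than B0 times.
```

Note that $0\le j^*\le J$ and $M_0\le M<2M_0$.

**Lemma 4.** Let $N>M_0$, and execute Algorithm 2 without the halting rule. With probability at least $1-\gamma/n$, all labelings used are valid and the condition of the halting rule never occurs.

The proof is in the Appendix.

**Theorem 1.** After preprocessing in time $O((m+n)\lambda)$, the following holds for every community $c$ and every $N\le Q$. Let $U=\{v_1,v_2,\dots\}$ be the output of Union$(c,N)$, in the order listed.

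(a) For every $S\subseteq V$,
$$(1-2\gamma)\,g_N(u_c(S))-\gamma/n\ \le\ \Pr[U\cap S\ne\varnothing]\ \le\ (1+\gamma)\,g_N(u_c(S)).$$

(b) There is $B=O(\lambda^5/\gamma)$ such that $v_t$ is always listed within time $B(1+\sum_{i<t}d(v_i))$, and the total time is at most $B(1+\sum_{v\in U}d(v))$.

*Proof.* (a) A run of height 0 is a plain search. So for $N\le M_0$, the output is exactly a union of $N$ RR sets. Now let $N>M_0$ and $S\neq\varnothing$, and put $u=u(S)$ and $x=2^{j^*}u$.

Write $(\cdot)_+$ for the positive part. Comparing derivatives in $y$ shows that
$$1-(1-y)_+^a\le\frac ab(1-e^{-by})\qquad(y\ge0,\ 0<b\le a-1). \tag{2}$$
We have $M2^{j^*}\le N-1$, $N\le(M+1)2^{j^*}$ and $1/M\le\gamma$. Using (2) for the second inequality, we get
$$1-e^{-Mx}\le g_N(u)\le(1+\gamma)(1-e^{-Mx}). \tag{3}$$

*Upper bound.* The halting rule can only shrink $U$, so we may ignore it. Apply Lemma 3(a) to each run, conditionally on the earlier runs. All runs miss $S$ with probability at least
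$$(1-x)_+^M\prod_{j<j^*}(1-2^ju)_+^T\ \ge\ (1-x)_+^{M+T}.$$
By (2) and (3), the hitting probability is at most $(1+T/M)(1-e^{-Mx})\le(1+\gamma)g_N(u)$.

*Lower bound.* By Lemma 4, it suffices to show that $M$ independent runs with a valid labeling of height $j^*$ meet $S$ with probability at least $(1-2\gamma)g_N(u)$.

Suppose first that all nodes of $S$ have label $j^*$ and that $Dx\le\gamma$. By Lemma 3(b), concavity and (3), the probability is at least
$$1-e^{-Mx/(1+\gamma)}\ \ge\ \frac{1-e^{-Mx}}{1+\gamma}\ \ge\ \frac{g_N(u)}{(1+\gamma)^2}\ \ge\ (1-2\gamma)g_N(u).$$

In the remaining cases, one run meets $S$ with probability at least $\gamma/(2D)$. If all labels in $S$ equal $j^*$ and $Dx>\gamma$, this follows from Lemma 3(b) applied to $S$. If some $v\in S$ has a smaller label, Lemma 3(b) applied to $\{v\}$ gives probability at least $1/(4+D)$. Hence all $M$ runs miss $S$ with probability at most $e^{-T/(2D)}\le\gamma$.

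(b) The preprocessing builds $G'$ and allocates arrays. We store only the labels below the current height, so line 6 touches only nodes expanded in that phase. We keep one stack of pending nodes per label, together with the sum of $2^i$ over the nonempty stacks $i$. The tests in Split then take constant time. States are restored, and arrays are cleared at the end, from a log of changes.

Every completed call takes a step or makes at least two calls. So the number of calls is at most twice the number of steps, plus the at most $J+1$ active calls. The time used is therefore $O(J)$ plus a constant times the cost of the steps taken.

Charge a root draw to the node drawn. Charge to $v\in V$ the expansions of $v$ and of the inner nodes of the edges entering $v$. All these expansions occur after $v$ is listed. By the halting rule, the total charge to $v$ is $O(B_0J\,d(v))$. Finally, $T=O(\lambda^3)$ gives $B_0J=O(\lambda^5/\gamma)$. ∎

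From now on let $Q=\lceil(n/\gamma)^{1/\alpha}\rceil$, so that $\lambda=O(\alpha^{-1}\log(n/\gamma))$. To generate a *fair RR set*, choose $c$ with probability $n_c/n$ and call Union$(c,\min(N_\alpha,Q))$. Let $f(S)$ be the probability that a fair RR set meets $S$.

**Corollary 1.** For every $S\subseteq V$, we have $(1-4\gamma)F_\alpha(S)\le nf(S)\le(1+\gamma)F_\alpha(S)$.

*Proof.* Lemma 1 and Theorem 1 give the upper bound, and also $nf(S)\ge(1-2\gamma)F_\alpha(S)-2\gamma$. For nonempty $S$, use $F_\alpha(S)\ge1$. For empty $S$, all three quantities vanish. ∎

### 3.4 SplitFIM

By Corollary 1, it remains to solve a coverage problem on fair RR sets. Theorem 1(b) lets us interrupt a fair RR set as cheaply as an ordinary one, up to the factor $B$. So the reserved seeds of [8] apply. For a confidence parameter $\ell\ge1$, set
$$\gamma=\varepsilon/10,\qquad s=\lfloor\gamma k\rfloor,\qquad\Lambda=\lceil3\gamma^{-2}(k+\ell+4)\ln n\rceil .$$

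```
Algorithm 3: SplitFIM
1  form S0 from s independent draws, choosing v with probability d(v)/(m+n)
2  for θ = Λ, 2Λ, 4Λ, ...:
3      generate θ fresh fair RR sets, interrupting each one
           as soon as it lists a node of S0
4      obtain S from S0 by k-s greedy steps of maximum coverage
5      if S meets at least 2Λ of these sets: return S
```

**Theorem 2.** Let $\alpha,\varepsilon\in(0,1)$ and $\ell\ge1$. For every network, community structure and budget, SplitFIM returns a set $S$ with $|S|\le k$. With probability at least $1-n^{-\ell}$ it satisfies $F_\alpha(S)\ge(1-1/e-\varepsilon)OPT$. The expected running time is
$$O\!\left(\ell\,(m+n)\,\alpha^{-5}\varepsilon^{-4}\log^6(n/\varepsilon)\right).$$

*Proof.* Let $f^*=\max_{|S'|\le k}f(S')$. Corollary 1 gives $f^*\ge k/(2n)$.

For the analysis, complete every interrupted sample. In a given round, let $X(S')$ count the completed samples that meet $S'$. Interrupted samples are already covered by $S_0$, so lines 4 and 5 behave as they would on the completed samples. Hence
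$$X(S)\ge(1-1/e-\gamma)\max_{|S'|\le k}X(S'). \tag{4}$$

*Approximation.* Put $\nu=\max(\theta f^*,\Lambda)$. Call a round *accurate* if $|X(S')-\theta f(S')|\le\gamma\nu$ for all $S'$ with $|S'|\le k$. There are at most $n^k$ such nonempty sets. By Fact 2, a round is inaccurate with probability at most $2n^{-(\ell+4)\nu/\Lambda}$, whatever $S_0$ is.

At most $2+\log_2n\le2n$ rounds have $\theta f^*\le\Lambda$. In the later rounds, $\nu/\Lambda$ is at least $1,2,4,\dots$. So all rounds are accurate except with probability at most $(4n+4)n^{-\ell-4}\le n^{-\ell}$.

Suppose that the algorithm returns in an accurate round. Then $2\Lambda\le X(S)\le(1+\gamma)\nu$, which forces $\nu=\theta f^*$. Now (4) gives $f(S)\ge(1-1/e-3\gamma)f^*$. Corollary 1 turns this into $F_\alpha(S)\ge(1-1/e-8\gamma)OPT$.

*Number of samples.* In an accurate round with $\theta f^*\ge5\Lambda$, (4) gives $X(S)\ge(1-1/e-\gamma)(1-\gamma)5\Lambda\ge2\Lambda$. So each round with $\theta f^*\ge5\Lambda$ returns with probability at least $7/8$. For every $S_0$, the expected number of samples is thus $O(\Lambda/f^*)$, and the expected number of rounds is $O(\log n)$.

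*Cost of a sample.* This is the calculation of [8, Lemma 4.1]. Fix a completed sample $v_1,\dots,v_t$, and put $W=m+n$ and $w_i=d(v_1)+\dots+d(v_i)$. By Theorem 1(b), we pay for $v_i$ only if $S_0$ avoids $v_1,\dots,v_i$. Averaged over $S_0$, the volume paid for is
$$\sum_{i\le t}d(v_i)\Big(1-\frac{w_i}W\Big)^s\le\int_0^{w_t}\Big(1-\frac yW\Big)^sdy=\frac W{s+1}\Big[1-\Big(1-\frac{w_t}W\Big)^{s+1}\Big].$$
The bracket is the probability that $s+1\le k$ nodes, drawn as in line 1, meet the sample. Its average over samples is therefore at most $f^*$. So one sample costs $O(B(1+Wf^*/(\gamma k)))$ in expectation.

Given $S_0$, the samples of a round are independent of whether that round is reached. Moreover, our bound on the number of samples is uniform in $S_0$. We may therefore multiply the two bounds, and the expected sampling time is
$$O\Big(\frac\Lambda{f^*}\,B\Big(1+\frac{Wf^*}{\gamma k}\Big)\Big)=O\Big(\frac{B\Lambda W}{\gamma k}\Big)=O(\ell W\gamma^{-4}\lambda^5\log n).$$
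The greedy steps add $O(n)$ per round, plus time linear in the listed samples. ∎

### 3.5 Number of RR Sets

An *RR-set algorithm* knows $V$, the communities, $k$ and $\alpha$. It learns about the edges only by requesting independent RR sets, whose roots it may choose adaptively. Its computation is unrestricted. FIMM is an algorithm of this kind.

**Lemma 5.** $OPT\ge F_0:=k\,z^{1-\alpha}$, where $z=n/(2\max(C,k))$.

*Proof.* If $z<1$, use $OPT\ge k$. Otherwise $\sum_c\lfloor n_c/z\rfloor\ge n/z-C\ge k$. So we can place $k_c\le n_c/z$ seeds in each community $c$, with $\sum_ck_c=k$. Their fair influence is at least $\sum_cn_c^{1-\alpha}k_c^\alpha\ge\sum_ck_cz^{1-\alpha}$. ∎

**Theorem 3.** Fix $\alpha$, $\varepsilon$ and $\ell$.

(a) Some RR-set algorithm achieves ratio $1-1/e-\varepsilon$ with probability at least $1-n^{-\ell}$, using $O(n(1+C/k)^{1/\alpha-1}\log n)$ RR sets in expectation.

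(b) Suppose that $k$ divides $C$, $C$ divides $n$, and $n\ge16^{1/\alpha}k$. If an RR-set algorithm achieves ratio $1/2$ with probability at least $1/2$ on all instances with these parameters, then on one of them its expected number of requests is at least
$$\frac{4^{-1/\alpha}}{16}\;n\,(C/k)^{1/\alpha-1}.$$

*Proof.* (a) Take $\gamma$ and $\Lambda$ as in Section 3.4, and let $Q'=\lceil(n/(\gamma F_0))^{1/\alpha}\rceil$. To form a sample, choose $c$ with probability $n_c/n$ and take the actual union of $\min(N_\alpha,Q')$ RR sets of $c$. By Lemma 1, this uses $O(Q'^{\,1-\alpha})$ RR sets in expectation. Also, $n$ times the probability that the sample meets $S$ is within $\gamma\,OPT$ of $F_\alpha(S)$.

Draw $\theta=\lceil\Lambda n/F_0\rceil$ samples, and apply Fact 2 with $\nu=\theta\,OPT/n\ge\Lambda$. With probability at least $1-n^{-\ell}$, the coverage count of every feasible $S$, scaled by $n/\theta$, is within $2\gamma\,OPT$ of $F_\alpha(S)$. The greedy algorithm then has ratio at least $1-1/e-4\gamma$. The expected number of requests is $O(k(n/F_0)^{1/\alpha}\log n)$, and
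$$k(n/F_0)^{1/\alpha}=n\,(2\max(C,k)/k)^{1/\alpha-1}.$$

(b) Take $C$ communities of size $z=n/C$, and group them into $k$ blocks of $n/k$ nodes. In each block, choose a *hub* uniformly and independently. Join the hub to every other node of its block by an edge of probability
$$q=(4kz^{1-\alpha}/n)^{1/\alpha}=4^{1/\alpha}(k/n)(k/C)^{1/\alpha-1}\le1 .$$
There are no other edges.

A single non-hub has fair influence $z^{1-\alpha}$. Every hub has the same fair influence $\phi\ge(n/k)q^\alpha=4z^{1-\alpha}$, and $OPT\ge k\phi$. By subadditivity, a feasible set with $t$ hubs has value at most $(t+k/4)\phi$. Ratio $1/2$ therefore requires $t\ge k/4$. So the output must contain at least $k/8$ hubs in expectation.

Now give the algorithm more information. On each request, toss an independent coin of bias $q$. On heads, reveal the hub of the root's block, and on tails reveal nothing. From this the algorithm can simulate the RR set, which is $\{\text{root},\text{hub}\}$ on heads and $\{\text{root}\}$ on tails.

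With $\theta$ requests in expectation, at most $q\theta$ hubs are revealed in expectation. Every unrevealed hub remains uniform in its block, so a seed in such a block is the hub with probability $k/n\le1/16$. Hence $k/8\le q\theta+k/16$. This gives $\theta\ge k/(16q)$, which is the stated bound. ∎

**Remark.** Theorem 1 of [3] (arXiv version) states a guarantee for every truncation order $Q\ge2$ of the Taylor series. It cannot hold for a fixed $Q$ when there are many communities. Take $k=1$ and $C=n/2$ in the construction above, so that all utilities are at most $1/2+o(1)$. The sample size prescribed there is $O(Q^2n\log n)$, whereas $\Omega(n^{1/\alpha})$ RR sets are necessary. The estimator of [3] is unbiased for the truncated series, and the truncation error matters on these instances.

## 4 Conclusion

The fair influence is, up to scale, the hitting probability of a union of a heavy-tailed number of RR sets. Forming these unions from ordinary RR sets can take about $n^{1/\alpha}$ samples, and no other use of such samples does substantially better. Splitting the reverse search simulates the same unions with polylogarithmic overhead. As a result, the ratio $1-1/e-\varepsilon$ is attainable in nearly linear time for every budget and community structure, including the case in which each individual is a community.

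Two questions remain. Theorem 1 matches the hitting probabilities of the union, and we do not know whether its whole law can be approximated in total variation at the same cost. It would also be useful to extend the sampler to general triggering models.

**Limitation.** This work is theoretical and reports no experiments. The constants and logarithmic factors are large and have not been optimized, so ordinary RR sets are likely preferable when $C$ is small. Theorem 3(b) concerns access through RR sets and is not a lower bound on computation in general.

## Appendix

## A Proofs

### Proof of Lemma 2

Let $a=\min_{w\in H}u(w)$, which we may assume to be positive, and put $\delta=a/(2+\ln|H|)$. We must show that $\Pr[S\to H]\le2u(S)/\delta$.

Explore the cascade forward from $S$. At each time, reveal one unrevealed edge whose tail is already known to be active, and stop when there is none. The root $r$ is never revealed. Let $\mathcal F_t$ be the information after $t$ edges, and put
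$$X_t=\Pr[S\to r\mid\mathcal F_t].$$
This is a nonnegative martingale with $X_0=u(S)$. Let $\tau$ be the first time with $X_t>\delta$, or $\infty$ if there is none. By the maximal inequality,
$$\Pr[\tau<\infty]\le u(S)/\delta. \tag{5}$$

Fix $w\in H$ and put $Y_t=\Pr[S\cup\{w\}\to r\mid\mathcal F_t]$. Then $Y_0\ge a\ge2\delta$.

*Step 1: $Y$ moves with $X$, and by no more.* Suppose that the next edge revealed is $e=(x,y)$. The node $x$ is active without using $e$. So changing $e$ from blocked to live raises $X_{t+1}$ by
$$\Pr[\,y\to r\text{ and }S\not\to r,\text{ both without }e\mid\mathcal F_t].$$
It raises $Y_{t+1}$ by the same expression with $S\cup\{w\}$ in place of $S$, which is no larger. Both processes are martingales, so
$$Y_{t+1}-Y_t=\kappa_t(X_{t+1}-X_t) \tag{6}$$
for some $\mathcal F_t$-measurable $\kappa_t\in[0,1]$.

*Step 2: $X_te^{-Y_t/\delta}$, stopped at $\tau$, is a supermartingale.* Let $t<\tau$ and $\psi(x)=xe^{-\kappa_tx/\delta}$. By (6),
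$$X_{t+1}e^{-Y_{t+1}/\delta}=e^{-(Y_t-\kappa_tX_t)/\delta}\,\psi(X_{t+1}).$$
The function $\psi$ is concave and increasing on $[0,\delta/\kappa_t]$ and decreasing afterwards. (It is linear if $\kappa_t=0$.) Since $X_t\le\delta$, its tangent at $X_t$ lies above it on all of $[0,\infty)$. Hence $\mathbb E[\psi(X_{t+1})\mid\mathcal F_t]\le\psi(X_t)$, as required.

Let $\rho$ be the first time with $Y_t\le2\delta$, or $\infty$ if there is none. Optional stopping gives
$$\mathbb E[X_\rho\mathbf 1_{\rho<\tau}]\le e^2\,u(S)\,e^{-a/\delta}=u(S)/|H|. \tag{7}$$

*Step 3: reaching $w$.* On the event $\rho<\tau$ we have $Y_\rho\ge\delta$. This is clear if $\rho=0$. Otherwise (6) gives $Y_\rho\ge Y_{\rho-1}-X_{\rho-1}>2\delta-\delta$.

The increasing events $S\to w$ and $S\cup\{w\}\to r$ together imply $S\to r$. Apply Fact 1 to the unrevealed edges for each value of $r$, and average over $r$. This gives
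$$\Pr[S\to w\mid\mathcal F_\rho]\;Y_\rho\le X_\rho .$$
Together with (7), we obtain $\Pr[S\to w,\ \rho<\tau]\le u(S)/(\delta|H|)$.

Finally, suppose that $S\to w$ and $\tau=\infty$. At the end of the exploration we have $Y=X\le\delta$, so $\rho<\tau$. Summing over $w\in H$ and adding (5) gives $\Pr[S\to H]\le2u(S)/\delta$. ∎

### Proof of Lemma 3

*A counting identity.* Mark some steps, by any rule that depends only on the states before and after the step. For a call Split$(i)$ from a given state, we claim that
$$\mathbb E[\text{number of marked steps in the call}]=\mathbb E\sum_{\text{marked steps}}2^{\,\text{level of the step}-i}. \tag{8}$$
The left side includes undone steps. The sum on the right runs along a plain search from the same state, stopped when its level drops below $i$.

We use downward induction on $i$. When $i$ equals the height $j$, there are no subcalls and the claim is immediate. For smaller $i$, the steps that are not undone form the stopped plain search, and its steps of level $i$ are taken once. Each of its excursions above level $i$ is simulated by two calls Split$(i+1)$ from the same state. By induction, each of these calls contributes, in conditional expectation, half of that excursion's share of the right side. This proves (8).

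For (a), mark the steps at which the discovered set first meets $S$. A plain search has one such step with probability $u(S)$, and none otherwise. Its level is at most $j$. So (a) follows from (8) and Markov's inequality.

For (b), mark the $S$-hits. They all have level $b$, so (8) gives $\mathbb EZ_S=\mu$. The other two bounds will follow from a bound on the number of hits that come after a given hit.

*Step 1: the states at which calls begin.* Call a state *$i$-safe* if it is the start state, or if every pending node $w$ has $u(w)\ge2^{-i-2}$. We claim that in a run, every call Split$(i)$ begins in an $i$-safe state. This is clear for $i=0$.

For $1\le i\le j$, the call is made by Split$(i-1)$ from a state of level at least $i$. A kept call Split$(i)$ ends at a level below $i$, so that state arises in one of three ways.

- It is the state in which Split$(i-1)$ began. By induction it is $(i-1)$-safe, and hence $i$-safe.
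- It results from a root draw at level $i-1<j$. Then $n_c<2^i$, and the root $w$ has $u(w)\ge1/n_c>2^{-i}$.
- It results from an expansion at level $i-1$. The expanded node and all previously pending nodes have labels at most $i-1<j$. By validity they have $u\ge2^{-i-1}$. By (1), the newly discovered nodes have $u\ge2^{-i-2}$.

*Step 2: hits from a safe state.* Let $i\le b$. We claim that a call Split$(i)$ from an $i$-safe state makes at most $4K\mu$ $S$-hits in expectation.

A plain search makes at most one $S$-hit. So by (8), this expectation is at most $2^{b-i}$ times the probability that a plain search from the state expands a node of $S$. From the start state, that probability is $u(S)$. Otherwise let $H$ be the pending set, which we may assume to be nonempty. The search tests each edge at most once, with fresh randomness. It can therefore be coupled with a fresh live-edge graph in which every node that it expands reaches $H$. By Lemma 2, the probability is at most
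$$\Pr[S\to H]\le K\,2^{i+2}u(S).$$
This proves the claim.

*Step 3: hits after a hit.* Condition on the history of the run up to and including some $S$-hit. The active calls have depths $0,\dots,b$. The rest of the call at depth $b$ makes no $S$-hit, because all its later states contain an expanded node of $S$. After it returns, the run does the following for $i=b,b-1,\dots,1$.

- If the active call at depth $i$ was a trial call, the saved state is restored and the kept call Split$(i)$ is made. It begins in an $i$-safe state by Step 1.
- The call at depth $i-1$ resumes its loop, which is the same as a new call Split$(i-1)$. At this moment all pending labels are at most $i-1<j$. So the state is $(i-1)$-safe by validity.

These are at most $2b\le2J$ calls, and Step 2 applies to each of them. Hence the conditional expected number of further $S$-hits is at most $8KJ\mu=D\mu$. In particular, for every integer $a\ge1$,
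$$\mathbb E[(Z_S-a)_+]\le D\mu\,\Pr[Z_S\ge a]. \tag{9}$$

Taking $a=1$ gives $\mu\le(1+D\mu)\Pr[Z_S\ge1]$. For $t\ge2$, count the $t$-element sets of hits according to the position $a$ of their second-to-last element. By (9),
$$\mathbb E\binom{Z_S}t=\sum_{a\ge1}\binom{a-1}{t-2}\mathbb E[(Z_S-a)_+]\le D\mu\sum_{a\ge1}\binom{a-1}{t-2}\Pr[Z_S\ge a]=D\mu\,\mathbb E\binom{Z_S}{t-1}.$$
Induction on $t$ completes the proof. ∎

### Proof of Lemma 4

Consider a phase of $R\ge T$ independent runs with a valid labeling. Fix a node $v$ of $G'$, and put $Z=Z_{\{v\}}$, $\mu=2^{h(v)}u(v)\le1$ and $y=1/(40D)$. Lemma 3(b) gives
$$\mathbb E(1+y)^Z\le1+\frac{\mu y}{1-Dy}=1+\tfrac{40}{39}\mu y$$
and
$$\mathbb E(1-y)^Z\le1-y\,\mathbb EZ+y^2\,\mathbb E\binom Z2\le1-\mu y+Dy^2 .$$

Let $\bar Z$ be the average of $Z$ over the phase. We use Markov's inequality, together with $\ln(1+y)\ge y-y^2/2$ and $-\ln(1-y)\le y+y^2$. For the upper tail,
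$$\Pr[\bar Z\ge\mu+\tfrac18]\le\exp\!\Big(R\big[\tfrac{40}{39}\mu y-(\mu+\tfrac18)(y-\tfrac{y^2}2)\big]\Big)\le e^{-Ry/15}.$$
For the lower tail we may assume $\mu\ge1/8$, and then
$$\Pr[\bar Z\le\mu-\tfrac18]\le\exp\!\Big(R\big[-\mu y+Dy^2+(\mu-\tfrac18)(y+y^2)\big]\Big)\le e^{-Ry/15}.$$

If the start state has level $i$, a run makes exactly $2^i\le n_c$ root draws. By Fact 2, the node $v$ is drawn more than $2R$ times in the phase with probability at most $e^{-R/3}$.

Call the phase *good* if none of these three events occurs for any node. Given a valid labeling, the phase fails to be good with probability at most
$$3n'e^{-T/(600D)}\le\frac{\gamma}{n(J+1)}.$$

The labeling of height 0 is valid. After a good pilot phase at height $j$, a node that keeps label $j$ has $2^ju(v)\ge3/8-1/8=1/4$. A node that receives label $j+1$ has $2^{j+1}u(v)\le2(3/8+1/8)=1$. So the next labeling is valid as well.

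There are at most $J+1$ phases. Hence, with probability at least $1-\gamma/n$, all of them are good and all labelings are valid. In a good phase each node is expanded at most $2R$ times and drawn as a root at most $2R$ times. Each of the two totals is then at most $2(JT+M)\le B_0$, so the condition of the halting rule never occurs. ∎
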